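\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\title{Active Learning for Graph Neural Networks via Least Favorable Features:\\ A Near-Optimal Loss Bound on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss bounds for active learning with Graph Neural Networks (GNNs) usually fix a distance between nodes, label the medoids, and pay the clustering cost. Wu et al.\ (2019) gave such a bound for linearly propagated features, assuming that ReLU units fire at random and that the trained network overfits in a prescribed way. We remove both assumptions and determine the best possible bound on every $n$-node graph, up to a factor $O(\sqrt{\log n})$. For networks with Lipschitz layers of any depth and width, we define a number $r_b$ by a convex--concave program. An efficient one-shot strategy with $b$ labels has excess classification loss at most $3r_b$. Every strategy, even an adaptive and computationally unbounded one, has worst-case excess loss $\Omega(r_b/\sqrt{\log n})$ on the same graph. On some graphs our loss is $O(n^{-1/4})$ while every bound based on a fixed distance remains constant. We also confirm, for ordinary ReLU networks, the conjecture of Wu et al.\ that raw features admit no medoid bound.
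\end{abstract}

\section{Introduction}
In node classification, the graph and the features are often available long before any label is. With a budget of $b$ labels, one must decide which nodes to annotate and would like to know what loss to expect. The FeatProp method of Wu, Xu, Singh, Yang and Dubrawski \cite{wu} labels medoids $\s$ of the rows of $S^KX$. Here $X$ is the feature matrix, $S$ the normalized adjacency matrix and $K$ the depth of the network. Their main theorem bounds the average loss, with probability $1-\delta$, by
\begin{equation}\label{eq:wu}
\frac{c_0}{n}\sum_{i=1}^n\min_{j\in\s}\|(S^KX)_i-(S^KX)_j\|+O\Big(\sqrt{\log(1/\delta)/n}\Big).
\end{equation}

The proof averages over random ReLU activations, which makes the network linear. For actual networks we show that no strategy satisfies \eqref{eq:wu}. A natural repair is to use a distance for which all networks are Lipschitz, as is done with the tree mover's distance \cite{tmd,jain}. But such a distance lets a different network be the worst case for each pair of nodes, whereas the labels come from a single network. This can make the bound vacuous on easy problems.

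We instead plan against one least favorable hidden representation of the whole graph. This leads to a number $r_b$, computed without labels, such that for \emph{every} graph, feature matrix, depth and budget
\[
\frac{r_b}{9\sqrt{\ln(100n)}}\ \le\ \text{minimax excess loss with $b$ adaptive labels}\ \le\ 3r_b .
\]
\begin{itemize}
\item The upper bound is attained by an efficient one-shot strategy, with no increase in the budget. It needs no assumption on activations, overfitting or label noise. Its constant does not depend on the depth, the widths or the number of classes (Theorem~\ref{th:upper}).
\item The lower bound holds even for adaptive strategies with $\frac15 b\ln(100n)$ labels (Theorem~\ref{th:lower}).
\item We prove a bound of the shape \eqref{eq:wu} whose clustering term is at most the medoid cost of every valid distance (Theorem~\ref{th:medoid}). Both of our upper bounds can be polynomially smaller than all such costs (Proposition~\ref{pr:plane}).
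\item Wu et al.\ conjectured that raw features give no bound like \eqref{eq:wu}. We prove this for ReLU networks, and the same example rules out $S^KX$ (Proposition~\ref{pr:raw}).
\end{itemize}

\section{Related Works}
\textbf{Active Learning by Clustering.} Sener and Savarese \cite{sener} bounded the loss by a K-Center radius, which Wu et al.\ \cite{wu} improved to a K-Medoids cost. Ma et al.\ \cite{ma} localized the analysis to graph partitions. They also noticed that both earlier proofs tacitly take the selected labels to be deterministic; see also \cite{equilbey}. For graph-level tasks, Jain et al.\ \cite{jain} bound the effect of subsampling by a medoid cost in the tree mover's distance \cite{tmd}, which applies to nonlinear networks. These are the closest earlier guarantees. Each is an upper bound in terms of one fixed distance. Sensitivity sampling \cite{axiotis,lowrank} obtains smaller error terms for a different task, estimating the total loss of a given model. We know of no earlier guarantee for active learning with GNNs that is nearly optimal on each input graph.

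\textbf{Minimax Theory.} Chen et al.\ \cite{chen} give rates for GNN regression with linear graph convolutions and randomly revealed labels. Minimax rates for active classification are known over smoothness and VC classes \cite{minsker,hanneke}, with a worst case taken over the input distribution. Katz-Samuels et al.\ \cite{katz} obtain pool-dependent bounds through adaptive rounds of experimental design. John et al.\ \cite{john} approximate a cut-based label selection objective, which involves no features, within $\tilde O(\log^{1.5}n)$.

\textbf{Techniques.} Certifying a linear estimator by a least favorable Gaussian prior goes back to Pinsker \cite{pinsker}. Our proof follows the outline of Juditsky and Nemirovski \cite{jn}, who show that linear estimators are optimal up to logarithms on a large family of convex sets, for a given observation matrix, Gaussian noise and norm loss. In our problem the observations must be chosen, the competitor is adaptive, the class need not be convex, and only a class label has to be predicted. The posterior variance criterion comes from Bayesian experimental design \cite{chaloner}. Encoding Lipschitz maps by Gram matrices is a standard device \cite{llr,ryu}.

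\section{Preliminaries}
The input is a graph on $V=[n]$, $n\ge2$, with features $X\in\R^{n\times d}$ and a budget $b\in[n]$. With adjacency matrix $A$ and degree matrix $D$, put $S=(I+D)^{-1/2}(A+I)(I+D)^{-1/2}$. Vector norms are Euclidean, and $Z_i$ is row $i$ of a matrix $Z$.

There are $C\ge 2$ classes. As in \cite{wu}, the labels $y_i\sim\eta_i$ are independent, and the probability vectors $\eta_i\in\R^C$ are the outputs of an unknown network. A strategy sees the labels on a set $\s$ of its choice and returns $\hat y\in[C]^n$. It is \emph{one-shot} if it chooses $\s$ before seeing any label. The classification loss, the Bayes loss and the excess loss are
\[
R(\hat y)=\frac1n\sum_i(1-\eta_{i,\hat y_i}),\qquad R^*=\min_{\hat y}R(\hat y),\qquad \ex=R(\hat y)-R^*.
\]
We call a strategy \emph{efficient} if, apart from polynomial-time work, it solves $\mathrm{poly}(n)$ semidefinite programs (SDPs) of size $\mathrm{poly}(n,K)$ to inverse polynomial accuracy.

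\subsection{Graph Neural Network Framework}
Fix a depth $K\ge1$ and a constant $\alpha>0$, both known. A network computes
\[
H^{(0)}=X,\qquad H^{(k)}_i=\phi_k\big((SH^{(k-1)})_i\big)\quad(1\le k\le K),\qquad \eta=H^{(K)} .
\]
Each $\phi_k$ is an $\alpha$-Lipschitz map between Euclidean spaces of arbitrary finite dimension. We require $\phi_k(0)=0$ for $k<K$, and the read-out $\phi_K$ takes values in the probability simplex. Let $\cF$ be the set of all outputs $\eta$, and let $\cZ$ be the set of all \emph{propagated hidden features} $Z=SH^{(K-1)}$. Our only assumption is $\eta\in\cF$.

The Graph Convolution Network (GCN) of \cite{kipf,wu} is the case $\phi_k(z)=\mathrm{ReLU}(z\Theta_{k-1})$ for $k<K$ and $\phi_K(z)=\mathrm{softmax}(\mathrm{ReLU}(z\Theta_{K-1})\Theta_K)$. It belongs to $\cF$ when the spectral norms $\|\Theta_0\|,\dots,\|\Theta_{K-2}\|$ and $\|\Theta_{K-1}\|\|\Theta_K\|$ are at most $\alpha$. The \emph{linearized model} behind \eqref{eq:wu}, in which $\eta_i$ is a $c_0$-Lipschitz function of $(S^KX)_i$, is also a special case: take depth one, no edges, features $S^KX$ and $\alpha=c_0$.

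\section{Active Learning Strategy \& Theoretical Analysis}
Section~\ref{sec:alg} gives the strategy and Section~\ref{sec:bounds} its loss bounds. Section~\ref{sec:medoids} compares it with K-Medoids. The proofs are in the appendix.

\subsection{Node Selection via Least Favorable Features}\label{sec:alg}
\textbf{Admissible Features.} Let $\cK$ be the set of Gram matrices $\Sigma$ of vectors $\psi_1,\dots,\psi_n$ for which some $Z\in\cZ$ satisfies
\begin{equation}\label{eq:K}
\|\psi_u\|\le1,\qquad \|\psi_u-\psi_v\|\le\min\{\alpha\|Z_u-Z_v\|,\sqrt2\}\qquad(u,v\in V).
\end{equation}
It contains $\eta\eta^\top$ for each $\eta\in\cF$. It is compact, convex and described by semidefinite constraints (Lemma~\ref{lem:gram}).

\textbf{Design Criterion.} A fractional design is a vector in $\cM_b=\{m\in[0,1]^n:\sum_jm_j\le b\}$. With $M=\mathrm{diag}(m)$, define
\begin{equation}\label{eq:r}
\Gamma(\Sigma,m)=\Sigma(I+M\Sigma)^{-1},\qquad g(\Sigma,m)=\frac1n\sum_i\sqrt{\Gamma(\Sigma,m)_{ii}},\qquad r_b=\max_{\Sigma\in\cK}\min_{m\in\cM_b}g(\Sigma,m).
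\end{equation}
Thus $g$ is the mean posterior standard deviation of a Gaussian signal with covariance $\Sigma$, when node $j$ is observed with precision $m_j$.

\textbf{Voting Weights.} A \emph{plan} is a design $m\in\cM_b$ together with a matrix $W\in\R^{n\times n}$. Put $a_{ij}=\sqrt{m_j}\,W_{ij}$ and
\begin{equation}\label{eq:U}
J(\Sigma,m,W)=\frac1n\sum_i\sqrt{(e_i-a_i)^\top\Sigma(e_i-a_i)+\|W_i\|^2},\qquad U(m,W)=\max_{\Sigma\in\cK}J(\Sigma,m,W).
\end{equation}
Lemma~\ref{lem:plan} shows that $\min U=r_b$ and that a nearly optimal plan can be found efficiently. We write $m(B)=\sum_{j\in B}m_j$, and likewise $c(B)$.

\begin{algorithm}[ht]
\caption{One-Shot Selection against Least Favorable Features}\label{alg}
\begin{algorithmic}[1]
\Require $S$, $X$, depth $K$, Lipschitz constant $\alpha$, budget $b$
\State Compute a plan with $U(m,W)\le1.05\,r_b$. Set $c_j=(\sum_i|W_{ij}|)^2$.
\State Pack the nodes with $m_j>0$ into groups one by one, closing a group $B$ as soon as $m(B)\ge1$. Keep the last group even if it is not closed. Discard groups with $c(B)=0$.
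\State Independently from each group $B$, draw one node $j$ with probability $p_j=\frac{m_j}{2m(B)}+\frac{c_j}{2c(B)}$.
\State Query the set $\s$ of drawn nodes, and put $\hat\eta_i=\sum_{j\in\s}(a_{ij}/p_j)\,e_{y_j}\in\R^C$.
\Ensure $\hat y_i=\arg\max_{\ell\in[C]}\hat\eta_{i\ell}$ for every $i$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis of Classification Loss Bound}\label{sec:bounds}
\begin{theorem}[upper bound]\label{th:upper}
Algorithm~\ref{alg} is efficient and queries at most $b$ nodes. For every $\eta\in\cF$,
\[
\E\,\ex\le3r_b .
\]
Moreover, for $0<\delta<1$, with probability at least $1-2\delta$,
\[
\frac1n\sum_{i\notin\s}\one\{\hat y_i\ne y_i\}\le R^*+3\Big(1+\sqrt{\ln(1/\delta)}\Big)r_b+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

\begin{theorem}[lower bound on every graph]\label{th:lower}
Fix any graph, any $X,K,\alpha,b$, and any $t\ge1$. For every randomized adaptive strategy that queries at most $tb$ nodes,
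\[
\sup_{\eta\in\cF}\E\,\ex\ge\frac{r_b}{6\sqrt{\max\{2\ln(100n),\,10t\}}} .
\]
\end{theorem}

Taking $t=1$, the worst-case excess loss of Algorithm~\ref{alg} is within a factor $27\sqrt{\ln(100n)}$ of that of any strategy with the same budget, including one designed for the graph at hand. The hard networks in Theorem~\ref{th:lower} differ only in their read-outs. Hence the lower bound persists when the competitor is given the true hidden representation.

The output of Algorithm~\ref{alg} is a weighted vote, but the bound transfers to a trained network. The proof bounds $\sum_i\|\hat\eta_i-\eta_i\|$. Any network $f$ that fits the soft labels as well as the true one does, meaning $\sum_i\|f_i-\hat\eta_i\|\le\sum_i\|\eta_i-\hat\eta_i\|$, therefore satisfies both loss bounds of Theorem~\ref{th:upper} with $2r_b$ in place of $r_b$.

\subsection{Why not K-Medoids in a Fixed Distance}\label{sec:medoids}
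For a pseudometric $\rho$ on $V$, let $\Phi_k(\rho)=\min_{|\s|\le k}\frac1n\sum_i\min_{j\in\s}\rho(i,j)$. Call $\rho$ \emph{valid} if $\|\eta_u-\eta_v\|\le\rho(u,v)$ for all $\eta\in\cF$ and all $u,v$. Validity is the property on which the usual medoid argument rests. Let $d_\Sigma(u,v)=(\Sigma_{uu}+\Sigma_{vv}-2\Sigma_{uv})^{1/2}$ and
\[
\Phi^*_k=\max_{\Sigma\in\cK}\Phi_k(d_\Sigma).
\]
In $\Phi_k^*$, a single representation serves all pairs of nodes, and the medoids are chosen after seeing it.

\begin{theorem}\label{th:medoid}
For every input and every $k\in[n]$:
\begin{enumerate}
\item[(a)] $\Phi_k^*\le\Phi_k(\rho)$ for every valid $\rho$.
\item[(b)] $r_b\le2\Phi^*_k+\sqrt{k/b}$.
\item[(c)] There is a random map $\pi:V\to V$ with at most $b$ values, chosen without labels, such that $\hat y_i=y_{\pi(i)}$ satisfies
\[
\E\,R(\hat y)\le2R^*+\Phi_b^*\qquad\text{for every }\eta\in\cF.
\]
An efficient strategy achieves $2R^*+4\Phi^*_b+1/n$. In both bounds, $2R^*$ can be dropped if all nodes that may be selected have deterministic labels.
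\end{enumerate}
\end{theorem}

In the linearized model, $c_0\|(S^KX)_u-(S^KX)_v\|$ is valid. So with deterministic selected labels, (a) and (c) recover the first term of \eqref{eq:wu} at the optimal medoids, as a bound on the expected loss. They remain true for nonlinear networks. Part (c) is the bound to use when $R^*$ is very small. Theorem~\ref{th:upper} handles arbitrary noise and has coefficient one on $R^*$.

\section{Examples}
We compare the bounds on explicit graphs. The first example separates our guarantees from every valid distance and from every deterministic one-shot selection.

\begin{proposition}\label{pr:plane}
For each prime power $q$ there is an input with $n=2(q^2+q+1)$, $K=2$ and $\alpha=1$ such that, for $2\le b<q$:
\begin{enumerate}
\item[(a)] every valid $\rho$ has $\rho(u,v)\ge1/3$ for $u\ne v$, so $\Phi_k(\rho)\ge(1-k/n)/3$ for all $k$;
\item[(b)] every one-shot strategy with deterministic $\s$ has $\sup_{\eta\in\cF}\E\,\ex\ge1/4$;
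\item[(c)] $\Phi^*_b\le3/\sqrt q$ and $r_b\le8/\sqrt b$.
\end{enumerate}
\end{proposition}

At $b=q-1$ our excess loss is $O(n^{-1/4})$. For a fixed small $\varepsilon$ and large $n$, a fixed distance needs $\Omega(n)$ medoids to certify error $\varepsilon$, while Algorithm~\ref{alg} needs $O(\varepsilon^{-2})$ labels.

\begin{proposition}\label{pr:raw}
For all $b\ge3$ and $0<\varepsilon<1$ there are arbitrarily large graphs, with features in $\R^3$, such that $X$ and $S^2X$ each have three distinct rows and the following holds. For every adaptive strategy with $b$ labels, some two-layer ReLU GCN has $R^*\le\varepsilon$ and $\E\,R(\hat y)\ge\frac12-\varepsilon$. Its widths and weights are bounded in terms of $b$ and $\varepsilon$ alone.
\end{proposition}

Both medoid costs are zero here. So neither can give a bound $O(R^*)+c_0\Phi_b+o(1)$ as $n\to\infty$, however $c_0$ depends on the weights. In particular, the random activation assumption cannot simply be deleted from the theorem of \cite{wu}.

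The last two examples show that the design matters, and that the logarithm in Theorem~\ref{th:lower} is nearly sharp.

\begin{proposition}\label{pr:more}
Let $K=\alpha=1$ and $C=2$.
\begin{enumerate}
\item[(a)] There are arbitrarily large inputs on which any strategy that queries $b$ independent uniform nodes has worst-case excess loss $\Omega(n^{1/8})\,r_b$.
\item[(b)] There are arbitrarily large inputs on which the minimax excess loss is $O\big(\sqrt{\log\log n/\log n}\big)\,r_b$.
\end{enumerate}
\end{proposition}

\section{Conclusion}
The number $r_b$ determines the minimax excess loss of active node classification on every graph up to $O(\sqrt{\log n})$, and one efficiently chosen batch achieves $3r_b$. Optimality here refers to the worst target in $\cF$ on the given graph. The upper bounds hold for every subclass, such as GCNs of a fixed width or targets with a margin, but we do not claim that they are optimal there. The SDPs are large, and we report no experiments. Whether an efficient strategy can be within a constant factor of optimal on every graph remains open.

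\appendix
\section{Proof of Theorem \ref{th:upper}}
The classical results that we use are stated in Appendix~\ref{app:tools}. For a symmetric matrix $P$, write $P[u,v]=P_{uu}+P_{vv}-2P_{uv}$.

\begin{lemma}\label{lem:gram}
Let $P_0=XX^\top$. Then $\Sigma\in\cK$ if and only if there are $P_1,\dots,P_K\succeq0$ with $P_K=\Sigma$ such that, for all $u,v$,
\begin{gather*}
P_k[u,v]\le\alpha^2(SP_{k-1}S)[u,v]\quad(1\le k\le K),\qquad (P_k)_{uu}\le\alpha^2(SP_{k-1}S)_{uu}\quad(1\le k<K),\\
\Sigma_{uu}\le1,\qquad \Sigma[u,v]\le2 .
\end{gather*}
Hence $\cK$ is compact and convex, and $0\preceq\Sigma'\preceq\Sigma\in\cK$ implies $\Sigma'\in\cK$.
\end{lemma}
\begin{proof}
If $\Sigma\in\cK$, take $P_k=H^{(k)}H^{(k)\top}$ for $k<K$ from the network that produces $Z$. Conversely, factor $P_k=H^{(k)}H^{(k)\top}$ for $1\le k<K$, and put $H^{(0)}=X$. The constraints say that the map sending $0$ to $0$ and $(SH^{(k-1)})_u$ to $H^{(k)}_u$ is well defined and $\alpha$-Lipschitz. Kirszbraun's theorem extends it to a layer $\phi_k$. So $Z=SH^{(K-1)}\in\cZ$, and the constraints on $\Sigma$ are \eqref{eq:K}.

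The constraints are linear and bound the traces of $P_1,\dots,P_K$ in turn. Thus $\cK$ is a projection of a compact convex set. Finally, replacing $\Sigma$ by $\Sigma'$ does not increase $\Sigma_{uu}$ or $\Sigma[u,v]$.
\end{proof}

Let $\Sigma=\Psi\Psi^\top$, where $\Psi$ has rows $\psi_i$, and put $Q=\Psi^\top M\Psi$. Then $\Gamma=\Gamma(\Sigma,m)=\Psi(I+Q)^{-1}\Psi^\top$. In particular $0\preceq\Gamma\preceq\Sigma$, and $\Gamma_{ii}=0$ exactly when $\psi_i=0$. Since $(I+Q)^{-1}Q(I+Q)^{-1}\preceq(I+Q)^{-1}$ and $\partial\Gamma/\partial m_j=-\Gamma e_je_j^\top\Gamma$,
\begin{equation}\label{eq:facts}
\Gamma M\Gamma\preceq\Gamma,\qquad \frac{\partial g}{\partial m_j}=-\frac1{2n}\sum_{i:\,\psi_i\neq0}\frac{\Gamma_{ij}^2}{\sqrt{\Gamma_{ii}}} .
\end{equation}

\begin{lemma}\label{lem:plan}
The minimum of $U$ over plans is $r_b$, and a plan with $U\le1.05\,r_b$ can be computed efficiently.
\end{lemma}
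\begin{proof}
The ridge regression identity gives
\[
\min_{w\in\R^n}\ \|\psi_i-\Psi^\top M^{1/2}w\|^2+\|w\|^2=\psi_i^\top(I+Q)^{-1}\psi_i=\Gamma_{ii}.
\]
Comparison with $w=0$ shows that the minimizer has norm at most $1$. Therefore
\begin{equation}\label{eq:ridge}
g(\Sigma,m)=\min_WJ(\Sigma,m,W),
\end{equation}
and we may restrict $W$ to the set $\mathcal W$ of matrices whose rows have norm at most $1$.

The function $J$ is concave in $\Sigma$ and convex in $W$. By \eqref{eq:ridge}, $g$ is concave in $\Sigma$. It is also convex in $m$. Indeed, for $\psi_i\neq0$,
\[
1/\Gamma_{ii}=\min\{x^\top(I+Q)x:\langle\psi_i,x\rangle=1\}
\]
is positive and concave in $m$, and $\lambda\mapsto \lambda^{-1/2}$ is convex and decreasing. Both $g$ and $J$ are continuous. Two applications of Sion's theorem give
\[
r_b=\min_m\max_\Sigma g=\min_m\max_\Sigma\min_{W\in\mathcal W}J=\min_m\min_{W\in\mathcal W}U(m,W).
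\]
By \eqref{eq:ridge}, no $W\notin\mathcal W$ does better.

For the computation, first minimize the convex function $\max_\Sigma g(\Sigma,m)$ over $\cM_b$. Then fix $m$ and minimize $U(m,\cdot)$ over $\mathcal W$. Since $\one\one^\top\in\cK$, we have $r_b\ge(1+b)^{-1/2}$, so additive accuracy of order $n^{-1/2}$ suffices. Both domains have diameter at most $2\sqrt n$. By \eqref{eq:facts} and $\Gamma_{ij}^2\le\Gamma_{ii}\le1$, $g$ is $\sqrt n$-Lipschitz in $m$. Since $\|\Psi\|_F^2\le n$, $J$ is $2$-Lipschitz in $W$ for the Frobenius norm. Hence $O(n^3)$ projected subgradient steps suffice.

Each step needs an approximately maximizing $\Sigma$, which is found by an SDP: maximize $\sum_it_i$ subject to the constraints of Lemma~\ref{lem:gram} and $t_i^2\le x_i$. For $J$, the variable $x_i$ is the expression under the root in \eqref{eq:U}. For $g$, impose $x_i\le\Gamma_{ii}$, which by the Schur complement is
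\[
\begin{pmatrix}\Sigma_{ii}-x_i& e_i^\top\Sigma M^{1/2}\\ M^{1/2}\Sigma e_i& I+M^{1/2}\Sigma M^{1/2}\end{pmatrix}\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Every group has mass in $(0,2)$, and all but the last have mass at least $1$. So there are at most $b$ groups, and $p_j\ge m_j/4$. The groups are disjoint, so the pairs (drawn node, its label) are independent across groups. A node $j$ outside the retained groups has $a_{ij}=0$ for all $i$. It follows that
\[
\E\hat\eta_i=\sum_ja_{ij}\eta_j,\qquad \E\|\hat\eta_i-\E\hat\eta_i\|^2\le\sum_{j\text{ retained}}\frac{a_{ij}^2}{p_j}\le4\|W_i\|^2 .
\]
The squared bias is $(e_i-a_i)^\top\eta\eta^\top(e_i-a_i)$, and $\eta\eta^\top\in\cK$. Let $L=\frac1n\sum_i\|\hat\eta_i-\eta_i\|$ and $U=U(m,W)$. Jensen's inequality gives $\E L\le2U$.

For concentration, the triangle inequality applied to the vectors $(|W_{ij}|)_j$ gives
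\[
\sum_jc_j\le\Big(\sum_i\|W_i\|\Big)^2\le n^2U^2 .
\]
For $j\in B$, the AM--GM inequality applied to $p_j$ gives
\[
\sum_i\frac{|a_{ij}|}{p_j}=\frac{\sqrt{m_jc_j}}{p_j}\le\sqrt{m(B)c(B)}\le\sqrt{2c(B)} .
\]
So changing the pair drawn from $B$ changes $L$ by at most $2\sqrt{2c(B)}/n$. The squares of these numbers sum to at most $8U^2$. By McDiarmid's inequality, $L\le2U\big(1+\sqrt{\ln(1/\delta)}\big)$ with probability at least $1-\delta$.

If $\ell$ maximizes $\eta_{i\ell}$, then $\eta_{i\ell}-\eta_{i,\hat y_i}\le\langle\eta_i-\hat\eta_i,e_\ell-e_{\hat y_i}\rangle\le\sqrt2\|\hat\eta_i-\eta_i\|$. Hence $\ex\le\sqrt2L$. As $2\sqrt2\cdot1.05<3$, we obtain $\E\,\ex\le3r_b$, and $\ex\le3(1+\sqrt{\ln(1/\delta)})r_b$ with probability at least $1-\delta$.

Finally, condition on $\s$ and its labels. The errors at the remaining nodes are independent indicators whose means sum to at most $nR(\hat y)$. By Hoeffding's inequality, their sum exceeds $nR(\hat y)+\sqrt{n\ln(1/\delta)/2}$ with probability at most $\delta$.
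\end{proof}

\section{Proof of Theorem \ref{th:lower}}
We use as a prior the \emph{posterior} covariance left by an optimal design. No other design learns much about it.

\textbf{Step 1: the covariance.} Let $\Sigma^*$ attain the maximum in \eqref{eq:r}, and let $m^*$ minimize $g(\Sigma^*,\cdot)$ on $\cM_b$. Put $\Gamma=\Gamma(\Sigma^*,m^*)$ and $\sigma_i=\sqrt{\Gamma_{ii}}\le1$, so that $\sum_i\sigma_i=nr_b$. Rows of $\Gamma$ with $\sigma_i=0$ vanish, and we omit them when dividing by $\sigma_i$. First-order optimality of $m^*$ and \eqref{eq:facts} give, for every $m\in\cM_b$,
\[
\sum_{i,j}\frac{m_j\Gamma_{ij}^2}{\sigma_i}\le\sum_{i,j}\frac{m^*_j\Gamma_{ij}^2}{\sigma_i}=\sum_i\frac{(\Gamma M^*\Gamma)_{ii}}{\sigma_i}\le nr_b .
\]
By Cauchy--Schwarz with weights $\sigma_i$,
\begin{equation}\label{eq:flat}
\sum_i\Big(\sum_jm_j\Gamma_{ij}^2\Big)^{1/2}\le nr_b\qquad\text{for all }m\in\cM_b .
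\end{equation}

\textbf{Step 2: the random network.} Since $0\preceq\Gamma\preceq\Sigma^*$, Lemma~\ref{lem:gram} gives $\Gamma\in\cK$. So $\Gamma$ is the Gram matrix of vectors $\psi_i\in\R^n$ that satisfy \eqref{eq:K} for some $Z\in\cZ$. Let
\[
\tau=\max\{2\ln(100n),10t\}^{-1/2},\qquad z\sim N(0,I_n),\qquad \theta_i=\tau\langle\psi_i,z\rangle,\qquad f_i=\tanh\theta_i .
\]
Name two of the classes $+1$ and $-1$, and let $\eta_i^z$ give them probabilities $(1\pm f_i)/2$.

Let $\Omega$ be the event that $|\theta_u-\theta_v|\le\sqrt2\|\psi_u-\psi_v\|$ for all $u,v$. The Gaussian tail bound and a union bound give $\Pr(\Omega^c)\le n^2e^{-1/\tau^2}\le10^{-4}$. On $\Omega$, the map $Z_u\mapsto\theta_u$ is well defined and $\sqrt2\alpha$-Lipschitz. Extend it to the whole space and compose it with the $1/\sqrt2$-Lipschitz map $\theta\mapsto\big(\frac{1+\tanh\theta}2,\frac{1-\tanh\theta}2,0,\dots,0\big)$. This is an admissible read-out, so $\eta^z\in\cF$ on $\Omega$.

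\textbf{Step 3: correlation with the predictions.} Run the strategy on labels drawn from $\eta^z$, whether or not $\Omega$ holds. We may assume that it never repeats a query. Let $h_i=\hat y_i$ if $\hat y_i\in\{\pm1\}$, and $h_i=0$ otherwise. Let $\mu_j=\Pr(j\in\s)$, taken over all the randomness including $z$. Then $\mu/t\in\cM_b$.

We integrate by parts, as in the van Trees inequality. Fix the strategy's random seed. A transcript consistent with the strategy has probability $\prod_{j\in\s}(1+y_jf_j)/2$ given $z$. The derivative of $\ln(1+y\tanh\theta)$ in $\theta$ is $y-\tanh\theta$ for $y=\pm1$. The derivative of $\theta_j$ in the direction $\psi_i$ is $\tau\Gamma_{ij}$. Differentiating the finite sum over transcripts therefore gives
\[
\big\langle\psi_i,\nabla_z\E[h_i\mid z]\big\rangle=\tau\,\E[h_iT_i\mid z],\qquad T_i=\sum_{j\in\s}\Gamma_{ij}(y_j-f_j).
\]
Gaussian integration by parts, followed by averaging over the seed, yields $\E[\theta_ih_i]=\tau^2\E[h_iT_i]$.

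Given $z$ and the seed, the terms of $T_i$ in query order are martingale differences. The term for node $j$ has conditional variance at most $\Gamma_{ij}^2$. Hence $\E T_i^2\le\sum_j\mu_j\Gamma_{ij}^2$. Using $|h_i|\le1$ and \eqref{eq:flat} with $m=\mu/t$,
\begin{equation}\label{eq:corr}
\frac1n\sum_i\E[\theta_ih_i]\le\tau^2\sqrt t\,r_b\le\frac{\tau r_b}{\sqrt{10}} .
\end{equation}

\textbf{Step 4: the excess loss.} For each value of $h_i$, the excess loss at node $i$ is at least $(|f_i|-f_ih_i)/2$. Let $Y$ be the average of these quantities over $i$. Since $|\theta-\tanh\theta|\le|\theta|^3/3$,
\[
\frac1n\sum_i\Big(\frac{|\theta_i|-\theta_ih_i}2-\frac{|\theta_i|^3}3\Big)\le Y\le\frac1n\sum_i|\theta_i| .
\]
We have $\E|\theta_i|=\sqrt{2/\pi}\,\tau\sigma_i$ and $\E|\theta_i|^3\le1.6\,\tau^3\sigma_i^3\le0.16\,\tau\sigma_i$. With \eqref{eq:corr}, the left inequality gives
\[
\E Y\ge\tau r_b\Big(\frac{\sqrt{2/\pi}-10^{-1/2}}2-\frac{0.16}3\Big)\ge0.18\,\tau r_b .
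\]
The right inequality and Cauchy--Schwarz give $\E[Y\one_{\Omega^c}]\le0.01\,\tau r_b$. Therefore
\[
\sup_{\eta\in\cF}\E\,\ex\ge\E[Y\one_\Omega]\ge0.17\,\tau r_b\ge\tau r_b/6 .\tag*{$\square$}
\]

\section{Proof of Theorem \ref{th:medoid}}
(a) Fix $\Sigma\in\cK$, its matrix $Z$ from \eqref{eq:K}, and nodes $u,v$. Put $\lambda(x)=\min\{1,\alpha\|x-Z_u\|/\sqrt2\}$. The read-out $(1-\lambda,\lambda,0,\dots,0)$ is $\alpha$-Lipschitz, and its output satisfies
\[
\|\eta_u-\eta_v\|=\min\{\sqrt2,\alpha\|Z_u-Z_v\|\}\ge d_\Sigma(u,v).
\]
So $d_\Sigma\le\rho$ for every valid $\rho$.

(b) Fix $\Sigma\in\cK$ with vectors $\psi_i$, and an optimal partition of $V$ around $k$ medoids for $d_\Sigma$. Take $m_j=b/n$. For $i$ in a cluster $B$, choose $W_i$ so that $a_i$ is the uniform distribution on $B$. Then $\|W_i\|^2=n/(b|B|)$. If $o$ is the medoid of $B$, then
\[
\sum_{i\in B}\Big\|\psi_i-\frac1{|B|}\sum_{j\in B}\psi_j\Big\|\le2\sum_{i\in B}\|\psi_i-\psi_o\| .
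\]
By \eqref{eq:ridge} and Cauchy--Schwarz, $g(\Sigma,m)\le2\Phi_k(d_\Sigma)+\sum_B\sqrt{|B|/(nb)}\le2\Phi_k^*+\sqrt{k/b}$.

(c) For a map $\pi:V\to V$ with at most $b$ values, let $\mathrm{cost}(\Sigma,\pi)=\frac1n\sum_id_\Sigma(i,\pi(i))$. It is continuous and concave in $\Sigma$, and its minimum over $\pi$ is $\Phi_b(d_\Sigma)$. Sion's theorem gives one distribution of $\pi$ with $\E\,\mathrm{cost}(\Sigma,\pi)\le\Phi_b^*$ for all $\Sigma\in\cK$.

As in Cover and Hart \cite{cover}, predicting $y_j$ at node $i$ has expected loss
\[
1-\langle\eta_i,\eta_j\rangle=1-\|\eta_i\|^2+\langle\eta_i,\eta_i-\eta_j\rangle\le2(1-\max_\ell\eta_{i\ell})+\|\eta_i-\eta_j\| .
\]
If $y_j$ is deterministic, the left side equals $\langle\eta_j-\eta_i,\eta_j\rangle\le\|\eta_i-\eta_j\|$. Average over $i$ with $j=\pi(i)$, and take $\Sigma=\eta\eta^\top$.

For the efficient version, consider
\[
\mathcal D=\{\kappa\in\R^{n\times n}:\ 0\le\kappa\le d_\Sigma\text{ entrywise for some }\Sigma\in\cK\}.
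\]
This set is compact and convex, with diameter at most $\sqrt2n$. Projection onto it is an SDP, with constraints $\kappa_{uv}^2\le\Sigma[u,v]$, and also returns a witness $\Sigma$. Run online gradient ascent on $\mathcal D$ for $T=4n^3$ rounds. In round $x$, let $\Sigma_x$ be the witness of the current iterate. Compute a $4$-approximate medoid assignment $\pi_x$ for $d_{\Sigma_x}$, and use the gain $\kappa\mapsto\frac1n\sum_i\kappa_{i,\pi_x(i)}$.

Each iterate gains at most $4\Phi_b^*$. The gradients have norm $n^{-1/2}$, so the average regret is at most $\sqrt{2n/T}<1/n$. Every $d_\Sigma$ lies in $\mathcal D$. Thus a uniformly random $\pi_x$ has expected cost at most $4\Phi_b^*+1/n$ for every $\Sigma\in\cK$, and we conclude as before. \qed

\section{Proofs for the Examples}
\begin{proof}[Proof of Proposition~\ref{pr:plane}]
Take the point--line incidence graph of a projective plane of order $q$, and $X=\sqrt{q+2}\,I$. The graph is $(q+1)$-regular, so $S=(A+I)/(q+2)$. The closed neighborhoods $N[u]$ and $N[v]$ of distinct nodes share at most two nodes. Hence the rows of $SX$ are unit vectors at pairwise distance at least $1$.

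By Lipschitz extension, every vector in $\{0,1\}^n$ or $\{0,-1\}^n$ is therefore a possible $H^{(1)}$ of width one. For these, use the read-out that gives $\eta_i=\big(\frac{1+Z_i}2,\frac{1-Z_i}2,0,\dots,0\big)$, with its argument clipped to $[-1,1]$.

(a) If $H^{(1)}$ is the indicator of $N[u]$, then $Z_u=1$ and $Z_v\le1/2$ for $v\ne u$. So $\rho(u,v)\ge1/(2\sqrt2)>1/3$.

(b) We have $|N[\s]|\le(q-1)(q+2)<n/2$. Let $H^{(1)}$ be plus or minus the indicator of $V\setminus N[\s]$. In both cases $Z$ vanishes on $\s$, so $\hat y$ has the same law. For any prediction, the two excess losses at node $i$ sum to at least $|Z_i|$. Since $S$ is doubly stochastic, $\frac1n\sum_i|Z_i|\ge1/2$. So one of the two networks has $\E\,\ex\ge1/4$.

(c) We use the contraction familiar from oversmoothing \cite{oono}. Let $\Pi$ subtract the mean on each side of the bipartition. It commutes with $A$. The point--line incidence matrix $B$ satisfies $BB^\top=B^\top B=qI+\one\one^\top$, so $A^2\Pi=q\Pi$. Thus $\|\Pi S\|\le(\sqrt q+1)/(q+2)\le2/\sqrt q$.

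Every admissible $H^{(1)}$, of any width, has rows of norm at most $1$. Hence $\frac1n\|\Pi Z\|_F^2\le4/q$ for all $Z\in\cZ$. With one uniformly random medoid on each side, the expected mean squared distance of the rows of $Z$ to their medoid is $\frac2n\|\Pi Z\|_F^2\le8/q$. So $\Phi^*_b\le\Phi_2^*\le3/\sqrt q$. Theorem~\ref{th:medoid}(b) gives $r_b\le6/\sqrt q+\sqrt{2/b}\le8/\sqrt b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:raw}]
In $\R^3$ let $\Pi=I-\one\one^\top/3$. For a nonzero integer vector $v\perp\one$, put
\[
F=\Pi-2vv^\top/\|v\|^2,\qquad P=\one\one^\top/3+F/4 .
\]
The matrix $F$ annihilates $\one$ and acts as a reflection on the plane $\one^\perp$. So $P$ is symmetric and stochastic with positive rational entries. Its square $P^2=\one\one^\top/3+\Pi/16$ does not depend on $v$.

Row $\ell$ of $F$ is the image of $\Pi e_\ell\ne0$, and a reflection of a plane is determined by the image of one nonzero vector. Hence any vector is a row of at most three of the infinitely many matrices $P$. We can thus choose $q=\lceil b/\varepsilon\rceil$ of them, $P^{(1)},\dots,P^{(q)}$, no two of which share a row. Let $\Delta$ be a common denominator of their entries, and let $N>\Delta$ be even.

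The graph has $q$ components, each with three blocks of $N$ nodes. In component $x$, join blocks $\ell\ne\ell'$ by a $\Delta P^{(x)}_{\ell\ell'}$-regular bipartite graph. Inside block $\ell$ put a $(\Delta P^{(x)}_{\ell\ell}-1)$-regular graph, and give its nodes the feature $e_\ell$. Then $S=(A+I)/\Delta$. On this block, $SX$ equals row $\ell$ of $P^{(x)}$, and $S^2X$ equals row $\ell$ of $\one\one^\top/3+\Pi/16$.

Fix signs $\xi\in\{\pm1\}^q$. There are a matrix $\Theta_0$ and a vector $w$ with $\mathrm{ReLU}(p\Theta_0)w=\xi_x$ for every row $p$ of every $P^{(x)}$. To see this, project the finitely many rows injectively onto a line and interpolate piecewise linearly. No biases are needed because $\langle p,\one\rangle=1$. Take $\Theta_1=(w,-w)$ and $\Theta_2=\ln(1/\varepsilon)I_2$. Throughout component $x$, this GCN gives class $\xi_x$ probability $1/(1+\varepsilon)$. So $R^*\le\varepsilon$, and the weights do not depend on $N$.

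Now let $\xi$ be uniform. Any strategy leaves at least $q-b$ components unqueried, and their signs are still uniform given the transcript. So its expected loss is at least $(1-b/q)/2\ge\frac12-\varepsilon$, and some $\xi$ attains this.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:more}]
Both graphs have no edges, so $S=I$.

(a) For an integer $h\ge2$, let $n=h^4$ and $b=h^3$. Form $h^2$ small clusters of $h$ nodes each, and one large cluster from the remaining nodes. Features agree within a cluster and are at distance at least $\sqrt2$ across clusters. Spread design mass $h/2$ evenly over each small cluster, and $b/2$ over the large one. Let $a_i$ be uniform on the cluster $B$ of $i$. The bias term in \eqref{eq:U} vanishes and $\|W_i\|^2=1/m(B)$. Hence $r_b\le\sqrt{2/b}+h^{-1}\sqrt{2/h}\le3h^{-3/2}$.

Uniform sampling misses a given small cluster with probability $(1-1/b)^b\ge1/4$. Every deterministic labeling of the clusters lies in $\cF$. A uniformly random one forces excess loss at least $1/(8h)\ge n^{1/8}r_b/24$.

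(b) For $d\ge2$, split the centered cube of side $d^{-1/2}$ in $\R^d$ into $n=d^d$ equal cubical cells. Use their centers as features, and let $b=d$. Then $\|X_i\|\le1/2$, so $XX^\top\in\cK$, and $\frac1nX^\top X\succeq I/(16d)$. For any $m\in\cM_b$, the matrix $Q=X^\top MX$ has trace at most $d/4$. So $\mathrm{tr}(I+Q)^{-1}\ge4d/5$ and $\frac1n\sum_i\Gamma_{ii}\ge1/20$. As $\Gamma_{ii}\le1/4$, we have $\sqrt{\Gamma_{ii}}\ge2\Gamma_{ii}$, and so $r_b\ge1/10$.

On the other hand, the probability of the first class is a $1$-Lipschitz function of the feature. By the Poincar\'e inequality, its standard deviation over the cube is at most $1/(3\sqrt d)$. Each point is within $1/(2d)$ of its cell center, so the standard deviation over the nodes is at most $d^{-1/2}$. The labels of $d$ distinct uniformly random nodes estimate its mean with standard deviation at most $d^{-1/2}$. Predicting their majority label everywhere thus has expected excess loss at most $4/\sqrt d$. Finally, $d=\Theta(\log n/\log\log n)$.
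\end{proof}

\section{Standard Tools}\label{app:tools}
\begin{itemize}
\item \textbf{Kirszbraun's theorem.} A Lipschitz map from a subset of $\R^p$ to $\R^{p'}$ extends to $\R^p$ with the same Euclidean Lipschitz constant.
\item \textbf{Sion's theorem.} If a continuous function on a product of two compact convex sets is concave in $x$ and convex in $y$, then $\max_x\min_y=\min_y\max_x$.
\item \textbf{McDiarmid's inequality.} Suppose a function of independent variables changes by at most $\beta_k$ when variable $k$ changes. Then it exceeds its mean by more than $x$ with probability at most $\exp(-2x^2/\sum_k\beta_k^2)$. For sums, this is Hoeffding's inequality.
\item \textbf{Gaussian integration by parts.} If $z\sim N(0,I)$ and $F$ is smooth and bounded with bounded gradient, then $\E[\langle v,z\rangle F(z)]=\E\langle v,\nabla F(z)\rangle$.
\item \textbf{Poincar\'e inequality.} A $1$-Lipschitz function of a uniform point in a cube of side $\ell$ has variance at most $\ell^2/\pi^2$, in any dimension.
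\item \textbf{Online gradient ascent \cite{zink}.} On a compact convex set of diameter at most $\Delta$, against any $T$ linear gains with gradient norms at most $G$, projected gradient ascent has average regret at most $\Delta G/\sqrt T$. Consequently, descent along $\varepsilon$-subgradients of norm at most $G$ minimizes a convex function to within $\Delta G/\sqrt T+\varepsilon$.
\item \textbf{Local search \cite{arya}.} For each fixed $\varepsilon>0$, metric $k$-median with centers among the input points has a polynomial-time $(3+\varepsilon)$-approximation.
\end{itemize}

\end{document}
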